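# Towards Noise-Tolerant AP Optimization: Error-Driven Updates Outperform Gradient Descent on Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors trained for Average Precision (AP) often use an error-driven update that is not the gradient of any loss. We prove that such an update can attain a guarantee that gradient descent cannot attain with any loss. The setting is a linear model with missing annotations: each foreground anchor loses its label with an unknown, instance-dependent probability of at most $\eta$. We give an error-driven update whose average AP-loss after $T$ steps is at most $\eta+2/(\gamma\sqrt T)$, where $\gamma$ is the margin. The limit $\eta$ is optimal, and the bound does not depend on the class imbalance. We then construct one two-dimensional distribution on which exact gradient descent from the origin keeps the AP-loss above $\frac{\eta}{1-\eta}\ln\frac1\eta-\epsilon$ for every loss, convex or not, pointwise or listwise. This threshold is sharp. For the precision of the top-ranked anchor, the two guarantees are $1-\eta$ and $0$.

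## 1. Introduction

A one-stage detector must rank a few foreground anchors above a very large number of background anchors. Chen et al. [1] train this ranking with a perceptron-style update derived from AP. They observe that their update is not conservative, so no surrogate loss has it as a gradient. They prove convergence on linearly separable data, and give an example in which gradient descent on one smoothed version of AP fails.

This leaves the central question open: is anything gained by giving up the loss function? The failure of one loss says nothing about the others. Separable data cannot decide the matter, since convex surrogates already give perceptron bounds for AP there [6]. A positive answer requires a problem with noisy labels that some update rule solves, together with a lower bound against all losses.

We provide both for missing annotations. An annotator may overlook an object, with a probability that depends on the object and the image but never exceeds $\eta$. Put
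$$\Gamma(\eta)=\frac{\eta}{1-\eta}\ln\frac1\eta .$$
The best AP-loss that gradient descent on a loss can guarantee for all margins is $\Gamma(\eta)$. The best that an error-driven update can guarantee is $\eta$. The ratio is unbounded as $\eta\to0$, and Table 1 shows that the gap can exceed 20 points of AP.

| Missing rate $\eta$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|---|
| Best loss function | 95.3 | 84.2 | 74.4 | 59.8 | 48.4 | 30.7 |
| Error-driven update | 99.0 | 95.0 | 90.0 | 80.0 | 70.0 | 50.0 |

*Table 1. Optimal worst-case AP (%) given by Theorems 1–3.*

The lower bound uses the property that defines a gradient. We arrange the data so that the expected update of one weight equals a sum of integrals of the update field around closed triangles in score space. Every gradient integrates to zero around a triangle, so no loss moves that weight. An update with rank-dependent weights does move it.

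Our contributions are the following.

- We give an error-driven update with the optimal AP guarantee under instance-dependent missing annotations. Its rate is independent of the dimension and of the numbers of positive and negative anchors.
- We construct a single distribution that defeats gradient descent on all losses. It also yields bad local minima and failure from random initialization.
- We construct a loss that attains $\Gamma(\eta)$, which determines the gap exactly.

## 2. Related Work

**Error-driven ranking updates:** The update of [1] has been extended to localization and sorting objectives [2, 3] and to adaptive pair selection [4]. LambdaRank [5] also specifies rank-dependent updates directly. For inseparable data, [1] bounds the accumulated AP-loss by a hinge-type surrogate of a comparator. A mislabeled anchor contributes to that surrogate in proportion to its score, so the bound deteriorates as the margin shrinks. In our bound the margin affects only the number of steps.

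**Learning with bounded noise:** Our model is a one-sided, listwise form of Massart noise [9]. Diakonikolas et al. [10] showed that halfspaces can be learned efficiently to classification error $\eta+\epsilon$ under such noise. Dividing the error signal by the size of the current score is an idea from Chen et al. [11]. We use it in the perceptron form developed in [12, 13]. A classification guarantee does not control AP, because it ignores both the class ratio and the positions of the errors. What we add is a rank weighting and an inequality that connects it to AP.

**Limits of loss functions:** Convex potentials fail under random label noise [8], and convex surrogates fail under Massart noise [10]. No convex loss on the scores is calibrated for AP [7]. These results rely on convexity, which we do not assume. It is also known that particular rules, such as temporal-difference learning, are not gradients [15], but this does not exclude a loss that performs equally well. To our knowledge, no earlier result separates an update rule for AP from all losses. Fixing the model matters here, since gradient training of specially designed networks can emulate general learning algorithms [14].

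## 3. Method

We first define the ranking task, then present the update and state the results. The proofs are in Appendices A1–A4.

### 3.1. Ranking Task and AP-Loss

A *list* consists of finitely many anchors with features $f_i\in\mathbb R^d$, $\|f_i\|\le1$, and a probability law for their labels $y_i\in\{0,1\}$. It may represent an image, a minibatch or a query. Weights $\theta$ give the scores $s_i=\langle f_i,\theta\rangle$. Anchors are ranked by decreasing score, with ties broken by index. With $\mathcal P=\{i:y_i=1\}$,
$$\mathrm{AP}=\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\frac{\mathrm{rank}^+(i)}{\mathrm{rank}(i)},\qquad \mathcal L_{AP}=1-\mathrm{AP},$$
where $\mathrm{rank}^+$ is the rank among the positives. We set $\mathrm{AP}=0$ if $\mathcal P$ is empty. This case never occurs in the distribution of Theorem 2.

**Definition.** A family of lists is *$(\eta,\gamma)$-admissible* if there is a unit vector $\theta^*$ such that every list satisfies the following conditions.

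1. Each anchor is either *foreground*, with $\langle f_i,\theta^*\rangle\ge\gamma$, or *background*, with $\langle f_i,\theta^*\rangle\le-\gamma$. At least one anchor is foreground.
2. Background anchors have $y_i=0$. Foreground anchors have $\Pr(y_i=1)\ge1-\eta$.

Labels may be dependent, as they are when an overlooked object takes all its anchors with it. The learner knows only the upper bound $\eta$ on the missing rates, and AP is measured on the observed labels. Throughout, $0<\eta<1$ and $a=1-\eta$. For a distribution of lists, $\mathcal L_{AP}(\theta)$ denotes the expected AP-loss.

### 3.2. Optimization Algorithm

#### 3.2.1 Update Rules and Losses

An *update rule* assigns a signal $V_i(s,y)$ to each anchor. Backpropagation with step size $\alpha$ gives
$$\theta^{(t+1)}=\theta^{(t)}+\alpha\sum_iV_i(s,y)f_i. \tag{1}$$
The *exact* version of (1) replaces the sum by its expectation over the distribution of lists and labels.

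A *loss* is any function $\Phi(s,y)$ of the whole score vector and label vector that is locally Lipschitz in $s$. Its rule is $V=-\nabla_s\Phi$, with arbitrary fixed values where the gradient does not exist. Thus the rule of a loss may be discontinuous and may depend on ranks. We write
$$R_\lambda(\theta)=\mathbb E\,\Phi(s,y)+\tfrac\lambda2\|\theta\|^2$$
for its risk with weight decay $\lambda\ge0$.

#### 3.2.2 Error-Driven Update

Let $\mathcal A=\{i:s_i>0\}$ be the set of accepted anchors, and let $m=|\mathcal A|$. For $j\in\mathcal A$ define
$$w_j=\frac1m\sum_{r=\mathrm{rank}(j)}^m\frac1r .$$
These weights sum to one. They have the form of the signal that [1] sends to a negative anchor, with the accepted anchors in place of the positives. Our rule is
$$V_j=\begin{cases}\dfrac{w_j\,(y_j-a)}{1+s_j},& j\in\mathcal A,\\[2mm] 1/|\mathcal P|,& j\in\mathcal P\setminus\mathcal A,\\[1mm] 0,&\text{otherwise.}\end{cases} \tag{2}$$
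The first line compares each label with the precision $a$ that a correct model is sure to reach. The second raises the rejected positives. One step requires a single sort.

### 3.3. Analyses

**Convergence:** The rule attains the noise level from any initialization.

**Theorem 1.** *Run (1) with rule (2) on lists from an $(\eta,\gamma)$-admissible family. The lists may be chosen adaptively, with labels drawn afresh at each step. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_{AP}^{(t)}\le\eta+\frac{(\|\theta^{(1)}\|+1/\gamma)^2}{2\alpha T}+2\alpha .$$
*For $\theta^{(1)}=0$ and $\alpha=1/(2\gamma\sqrt T)$, the right side is $\eta+2/(\gamma\sqrt T)$.*

*The same bound holds for the exact version. Every rest point with weight decay, meaning $\mathbb E\sum_iV_if_i=\lambda\theta$, satisfies $\mathcal L_{AP}(\theta)\le\eta+\lambda/(4\gamma^2)$.*

*If $w$ is instead concentrated on the top-ranked anchor, these statements hold with AP replaced by the label of that anchor.*

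No method can guarantee less than $\eta$. On a long list of foreground anchors whose labels are dropped independently with probability $\eta$, the AP of any fixed ranking tends to $1-\eta$.

**Separation from all losses:** In the main result, the distribution is chosen before the loss. The loss may therefore be tuned to the noise, the margin and the imbalance.

**Theorem 2.** *For every $\eta$ and $\epsilon>0$ there are $\gamma>0$ and an $(\eta,\gamma)$-admissible distribution $\mathcal D$, with features in $\mathbb R^2$ and labels independent given the features, such that $\mathcal L_{AP}(\theta^*)\le\epsilon$ and*
$$\theta_2\le0\ \Longrightarrow\ \mathcal L_{AP}(\theta)\ge\Gamma(\eta)-\epsilon\ \text{ and }\ \Pr(\text{the top anchor is positive})\le\epsilon. \tag{3}$$
*Moreover, the following hold for every loss $\Phi$.*

*(a) On the axis $\theta_2=0$, the second coordinate of the exact update is zero. Hence exact gradient descent started at the origin never leaves the axis.*

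*(b) If $\Phi$ is $C^2$ near $s=0$, no trajectory of the gradient flow of $R_\lambda$ leaves the half-plane $\theta_2\le0$.*

*(c) If in addition $\Phi$ is bounded below and $\lambda>0$, then $R_\lambda$ has a local minimum in this half-plane, either for $\mathcal D$ or for the distribution $\mathcal D'$ obtained by halving the second feature. The distribution $\mathcal D'$ is also $(\eta,\gamma)$-admissible and satisfies (3).*

Part (a) holds for all losses simultaneously, so the loss may change at every step and may contain learned parameters. Momentum, Adam, weight decay and projection onto a centered ball also keep the iterates on the axis.

Random restarts do not remove the gap in higher dimension.

**Corollary 1.** *For every $k\ge1$ and $\epsilon<1/2$ there is an $(\eta,\gamma/\sqrt{k+1})$-admissible distribution in dimension $k+1$, with $\gamma$ as in Theorem 2, for which the following holds. With probability at least $1-e^{-2\epsilon^2k}$ over a centered isotropic Gaussian initialization, gradient flow on every $C^2$ loss has AP-loss at least $(\frac12-\epsilon)(\Gamma(\eta)-\epsilon)$ at all times.*

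For small $\eta$ and $\epsilon$, gradient flow thus needs exponentially many restarts in $k$ to match a guarantee that rule (2) reaches in $O(k)$ steps.

**Sharpness:** A suitable non-convex loss attains the threshold of Theorem 2.

**Theorem 3.** *For every $\eta$, $\gamma$ and $N$ there is a $C^2$ loss with the following property. On every $(\eta,\gamma)$-admissible distribution of lists with at most $N$ anchors, projected gradient descent from the origin has average expected AP-loss at most $\Gamma(\eta)+C/\sqrt T$. The constant $C$ depends only on $\eta$, $\gamma$ and $N$.*

**The original update:** Call a rule *balanced* if $\sum_iV_i=0$. The update of [1] is balanced, as is the gradient of any differentiable loss that depends only on score differences. Rule (2) is not balanced, and this change is necessary.

**Proposition 1.** *For every $\eta$ and $\epsilon>0$ there is an $(\eta,\gamma)$-admissible distribution, for some $\gamma>0$, on which the exact version of every balanced rule, started at the origin, has AP at most $\epsilon$ at every step.*

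**Scope:** The separation concerns the uninterpolated AP of the linear scores, averaged over lists. We do not claim it for interpolated AP, or for methods that reorder the accepted anchors after training. Theorem 2 does not restrict global minimizers, and it does not rule out escape from a local minimum through sampling noise. We report no experiments.

## 4. Conclusion

Under missing annotations, error-driven learning is strictly more powerful for AP than gradient descent on a loss. The optimal guarantees are $\eta$ and $\frac{\eta}{1-\eta}\ln\frac1\eta$, respectively. The non-conservative character of the update, noted in [1], is therefore necessary for the optimal guarantee in this setting.

## A1. Convergence

We first bound AP from below by an average of precisions.

**Lemma 1.** *Let $\pi_r$ be the fraction of positives among the top $r$ anchors. Let $m\ge1$, and let $\mu$ be the fraction of $\mathcal P$ ranked below position $m$, with $\mu=0$ if $\mathcal P$ is empty. Then*
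$$\mathrm{AP}\ge\frac1m\sum_{r=1}^m\pi_r-\mu .$$

*Proof.* The claim is trivial if $\mathcal P$ is empty. Otherwise, number the anchors by rank and put $Z_r=\sum_{i\le r}(y_i-\pi_m)$. Then $Z_0=Z_m=0$ and $\pi_r=\pi_m+Z_r/r$. Summation by parts gives
$$\sum_{r=1}^m(y_r-\pi_m)\pi_r=\sum_{r=1}^m\frac{(Z_r-Z_{r-1})Z_r}{r}\ge\sum_{r=1}^m\frac{Z_r^2-Z_{r-1}^2}{2r}=\sum_{r=1}^{m-1}\frac{Z_r^2}{2r(r+1)}\ge0 .$$
Since $m\pi_m=(1-\mu)|\mathcal P|$, it follows that
$$\mathrm{AP}\ge\frac1{|\mathcal P|}\sum_{r=1}^my_r\pi_r\ge\frac{1-\mu}m\sum_{r=1}^m\pi_r .$$
The claim follows from $\pi_r\le1$. ∎

*Proof of Theorem 1.* Put $\bar\theta=\theta^*/\gamma$ and $u_j=\langle f_j,\bar\theta\rangle$. Fix the list and the current weights, and let $p_j=\mathbb E\,y_j$. For every anchor with $s_j>0$,
$$(p_j-a)\,\frac{u_j-s_j}{1+s_j}\ge a-p_j. \tag{4}$$
Indeed, for a foreground anchor $p_j-a\ge0$ and the fraction is at least $-1$. For a background anchor $p_j-a<0$ and the fraction is at most $-1$, because $u_j\le-1$.

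Every rejected positive is foreground and has $u_j-s_j\ge1$. The rejected positives therefore contribute at least $\mu$ to $\langle V,u-s\rangle$, where $\mu$ is their fraction of $\mathcal P$.

Suppose $m\ge1$. The weights $w_j$ do not depend on the labels, and $\sum_jw_jy_j=\frac1m\sum_{r\le m}\pi_r$. By (4) and Lemma 1,
$$\mathbb E\langle V,u-s\rangle\ge a-\mathbb E\Big[\sum_jw_jy_j-\mu\Big]\ge a-\mathbb E\,\mathrm{AP}.$$
If $m=0$, the left side is at least $\Pr(\mathcal P\ne\emptyset)\ge a$. In both cases,
$$\mathbb E\langle V,u-s\rangle\ge\mathbb E\,\mathcal L_{AP}-\eta. \tag{5}$$

We finish with the usual telescoping argument [16]. Since $\sum_j|V_j|\le2$,
$$\|\theta^{(t+1)}-\bar\theta\|^2\le\|\theta^{(t)}-\bar\theta\|^2-2\alpha\langle V,u-s\rangle+4\alpha^2 .$$
Taking expectations, applying (5) and summing over $t$ proves the bound. The exact version is treated in the same way.

At a rest point, (5) gives
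$$\mathcal L_{AP}(\theta)-\eta\le\lambda\langle\theta,\bar\theta-\theta\rangle\le\lambda\|\bar\theta\|^2/4 .$$
Finally, if $w$ is concentrated on the top anchor, then $\sum_jw_jy_j$ is its label, and the same proof applies without Lemma 1. ∎

## A2. A Distribution on Which Every Loss Fails

### A2.1. Preliminary

For $q\in[0,1]$ define
$$\psi(q)=1+\frac{1-q}q\ln(1-q)=\sum_{l\ge1}\frac{q^l}{l(l+1)},$$
with the endpoint values given by the series. This function is continuous, increasing and convex. It satisfies $\psi(0)=0$, $\psi(1)=1$ and $\psi(a)=1-\Gamma(\eta)$.

If $k$ negatives are followed by all $P\ge1$ positives, the AP is $\frac1P\sum_{r=1}^P\frac r{r+k}$. Comparing this sum with the integral of $r/(r+k)$ over $[0,P]$ gives
$$\psi\Big(\frac P{P+k}\Big)\le\frac1P\sum_{r=1}^P\frac r{r+k}\le\psi\Big(\frac P{P+k}\Big)+\frac1P. \tag{6}$$

### A2.2. Construction

Fix $n\ge1$ and $0<h\le1/6$. Each list starts with $n$ *decoys*, followed by *candidates* numbered $0,\dots,n$. Anchor $i$ has the feature
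$$f_i=(x_i+\xi_i,\ v_i).$$
The jitter $\xi$ is independent of all other choices and has a $C^\infty$ density $\omega$ supported in $\|\xi\|_\infty\le h^2$. Decoys always have $x_i=-1$, $v_i=0$ and $y_i=0$. Below, vectors are written in the candidate coordinates only. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf 1_J$ is the indicator of $J$.

For $J,K\subseteq[n]=\{1,\dots,n\}$ we use the following notation.

- The label vector $y^J$ makes exactly the candidates outside $J$ positive.
- Under the law $\nu_K$, each candidate in $K$ loses its label independently with probability $\eta$, and the other candidates are positive.
- $q(J)=\eta^{|J|}a^{n-|J|}$, and $c_{JK}=\eta^{-|J|}(-a)^{|J\setminus K|}$ for $K\subseteq J$.

Write $\delta$ for a point mass. For one label, $\delta_0=\eta^{-1}(\mathrm{Bernoulli}(a)-a\delta_1)$. Taking the product over $J$ gives the second of the identities
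$$\nu_{[n]}=\sum_Jq(J)\,\delta_{y^J},\qquad \delta_{y^J}=\sum_{K\subseteq J}c_{JK}\,\nu_K. \tag{7}$$

Choose distinct numbers $\rho_K\in[\frac12,1]$, and put $b_\tau=1+\tau-h/2$. There are three types of lists. In each, $\tau$ ranges over $[0,1]$ and the weight is a density in $\tau$.

| Type | Indices | $x$ | $v$ | Labels | Weight |
|---|---|---|---|---|---|
| I | $J,\tau$ | $(1+\tau)\mathbf 1+\tau h\mathbf 1_J$ | $-b_\tau(\mathbf 1+h\mathbf 1_J)$ | $y^J$ | $q(J)/b_\tau$ |
| II | $\tau$ | $(1+\tau)\mathbf 1$ | $\mathbf 1/h$ | $\nu_{[n]}$ | $h$ |
| III | $K\subseteq J,\tau$ | $2\cdot\mathbf 1+\tau h\mathbf 1_J$ | $\mathrm{sign}(c_{JK})\rho_K\mathbf 1_J$ | $\nu_K$ | $h\,q(J)\lvert c_{JK}\rvert/\rho_K$ |

Dividing by the total weight $W$ defines $\mathcal D$. The vector $v$ determines the type and the label law, so the labels are independent given the features.

**Admissibility.** Consider the weights $(1,1)$.

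- In type I, a candidate outside $J$ scores $h/2+\xi_i\ge h/4$. A candidate in $J$ scores $-h/2+h^2/2+\xi_i\le-h/4$. These lists are therefore labeled without error.
- In types II and III, every candidate scores at least $1-h^2$ and keeps its label with probability at least $a$.
- Decoys score at most $-1+h^2$.

All features have norm at most $2/h$. After multiplying them by $h/2$, both $\mathcal D$ and $\mathcal D'$ are admissible with $\gamma=h^2/18$, using $\theta^*=(1,1)/\sqrt2$ and $(1,2)/\sqrt5$ respectively. This common factor only rescales $\theta$, $\alpha$ and $\lambda$, so we omit it from now on.

### A2.3. AP on the Half-Plane

Call a list *typical* if it has type I and $\tau>2h$. Type I has total weight at least $1/2$, of which at most $3h$ is not typical. Type II has weight $h$. Type III has weight at most
$$2h\sum_Ja^{n-|J|}(1+a)^{|J|}=2h(1+2a)^n\le2h\,3^n .$$
Hence a list is typical with probability at least $1-3^{n+2}h$. Given that it is typical, $J$ has law $q$, and $\theta^*$ has AP equal to one.

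Take a typical list and any $\theta$ with $\theta_2\le0$. Put $D=\tau\theta_1-b_\tau\theta_2$. Up to an error of at most $h^2|\theta_1|$ in each score, the positives score $\theta_1+D$, the anchors in $J$ score $\theta_1+D+hD$, and the decoys score $-\theta_1$. There are three cases.

- If $D>2h|\theta_1|$, all of $J$ precedes every positive.
- If $\theta=0$, all decoys precede every positive by the tie rule.
- Otherwise $\theta_1<0$, since $\tau>2h$ and $\theta_2\le0$. The positives score at most $(-1+2h+h^2)|\theta_1|<0$, while all decoys have positive scores.

In each case at least $|J|$ negatives precede all $P=n+1-|J|$ positives. By (6),
$$\mathrm{AP}\le\psi\Big(\frac P{n+1}\Big)+\frac1P .$$
The size $|J|$ is binomial with parameters $n$ and $\eta$. By bounded convergence, the expectation of the right side tends to $\psi(a)=1-\Gamma(\eta)$ as $n\to\infty$. The top anchor can be positive only if $J$ is empty, which has probability $a^n$.

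Choose $n$ large and then $h\le\min\{1/6,\ \epsilon\,3^{-n-2}/2\}$. This proves (3) and $\mathcal L_{AP}(\theta^*)\le\epsilon$. Halving the second feature maps the half-plane to itself, so (3) also holds for $\mathcal D'$.

### A2.4. The Update as a Circulation

Let $\Delta_J$ be the closed path
$$\mathbf 1\ \to\ 2\cdot\mathbf 1\ \to\ 2\cdot\mathbf 1+h\mathbf 1_J\ \to\ \mathbf 1$$
made of three straight segments.

**Lemma 2.** *For any continuous vector fields $g_y$, one for each label vector,*
$$\mathbb E_{\mathcal D}\langle g_y(x),v\rangle=\frac1W\sum_Jq(J)\oint_{\Delta_J}\langle g_{y^J}(x),dx\rangle .$$
*In particular, the expectation is zero if every $g_y$ is a gradient.*

*Proof.* We compute the contribution of each type before dividing by $W$. By the first identity in (7), type II contributes
$$\sum_Jq(J)\int_0^1\big\langle g_{y^J}((1+\tau)\mathbf 1),\ \mathbf 1\big\rangle\,d\tau .$$
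In type III, the weight times $v$ equals $q(J)c_{JK}h\mathbf 1_J$. Summing over $K$ with the second identity in (7) gives
$$\sum_Jq(J)\int_0^1\big\langle g_{y^J}(2\cdot\mathbf 1+\tau h\mathbf 1_J),\ h\mathbf 1_J\big\rangle\,d\tau .$$
Type I contributes
$$-\sum_Jq(J)\int_0^1\big\langle g_{y^J}(\mathbf 1+\tau(\mathbf 1+h\mathbf 1_J)),\ \mathbf 1+h\mathbf 1_J\big\rangle\,d\tau .$$
These are the integrals along the three sides of $\Delta_J$, in order. ∎

### A2.5. Proof of Theorem 2

It remains to prove (a)–(c). Write $R=R_0$ and $N=2n+1$. For $\theta_1\ne0$,
$$R(\theta)=\mathbb E\int\Phi(s,y)\,|\theta_1|^{-N}\,\omega\Big(\frac{s-\theta_1x-\theta_2v}{\theta_1}\Big)\,ds ,$$
so $R$ is $C^\infty$ there. The scores then have a density, and $\Phi$ is locally Lipschitz. By Rademacher's theorem and dominated convergence, the exact update equals $-\nabla R$.

**(a)** Fix $\theta_1\ne0$ and define the smooth functions $\phi_y(x)=\mathbb E_\xi\,\Phi(\theta_1(x+\xi),y)$. Then
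$$R(\theta_1,\theta_2)=\mathbb E\,\phi_y\big(x+(\theta_2/\theta_1)v\big).$$
Lemma 2 gives
$$\partial_2R(\theta_1,0)=\theta_1^{-1}\,\mathbb E\langle\nabla\phi_y(x),v\rangle=0 .$$
At the origin, the second coordinate of the update is $\mathbb E\langle V(0,y),v\rangle$. A constant field is a gradient, so this also vanishes by Lemma 2.

**(b)** If $\Phi$ is $C^2$ near $s=0$, then $R_\lambda$ is $C^2$ near the origin, and hence near the whole axis. Its gradient is tangent to the axis by (a). By uniqueness of solutions, a trajectory that meets the axis stays on it. No trajectory can therefore pass from $\theta_2\le0$ to $\theta_2>0$.

**(c)** The function $R_\lambda$ is continuous and coercive, so it has a minimizer $\hat\theta$ over the closed half-plane. If $\hat\theta_2<0$, this is a local minimum for $\mathcal D$.

Suppose $\hat\theta_2=0$. Since $\partial_2R_\lambda(\hat\theta)=0$, minimality on one side gives $\partial_2^2R(\hat\theta)+\lambda\ge0$. The regularized risk for $\mathcal D'$ is
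$$R'_\lambda(\theta)=R(\theta_1,\theta_2/2)+\tfrac\lambda2\|\theta\|^2 ,$$
and therefore
$$\partial_2^2R'_\lambda(\hat\theta)=\tfrac14\partial_2^2R(\hat\theta)+\lambda\ge\tfrac34\lambda>0 .$$
This second derivative remains positive near $\hat\theta$, and $\partial_2R'_\lambda$ vanishes on the axis. For all $\theta$ near $\hat\theta$ we obtain
$$R'_\lambda(\theta)\ge R'_\lambda(\theta_1,0)=R_\lambda(\theta_1,0)\ge R_\lambda(\hat\theta)=R'_\lambda(\hat\theta).$$
Thus $\hat\theta$ is a local minimum for $\mathcal D'$. ∎

***Remark 1.*** The factor $3^n$ in the choice of $h$ is needed only to keep the labels independent. Let $\nu'_J$ drop all the labels of $J$ together with probability $\eta$. Then $\delta_{y^J}=\eta^{-1}(\nu'_J-a\,\delta_{y^\emptyset})$. Building type III from this identity, without the factors $\rho_K$, reduces its weight to at most $2h/\eta$. We may then take $h$ of order $\eta\epsilon$, so with dependent labels Theorem 2 holds with a margin of order $\eta^2\epsilon^2$.

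*Proof of Corollary 1.* Draw a list from $\mathcal D$ and an index $l$ uniformly from $\{2,\dots,k+1\}$. Keep the first feature in coordinate 1, put the second in coordinate $l$, and set the other coordinates to zero. The unit vector $(1,\dots,1)/\sqrt{k+1}$ has the stated margin.

The unregularized risk is $\frac1k\sum_lR(\theta_1,\theta_l)$. By Theorem 2(a), each hyperplane $\theta_l=0$ is invariant under the gradient flow, with or without weight decay. The flow therefore preserves the sign of each $\theta_l$.

By Hoeffding's inequality, with probability at least $1-e^{-2\epsilon^2k}$, at least $(\frac12-\epsilon)k$ of these coordinates start negative. Applying (3) to each of them proves the claim. ∎

## A3. A Loss Attaining the Threshold

*Proof of Theorem 3.* We use the notation of A1, and project onto the ball $\|\theta\|\le1/\gamma$, which contains $\bar\theta$.

Let $\sigma$ be a nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Given $s$, let $S$ be a random set that contains each anchor $i$ independently with probability $\sigma(s_i)$. Define
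$$Q=8\sum_iy_i(1-s_i)_+^3,\qquad \Phi_S=\frac{\psi'(a)}{|S|}\sum_{i\in S}(a-y_i)\ln(1+s_i),\qquad \Phi_\emptyset=0 .$$
On the ball, $|\Phi_S|\le B:=\psi'(a)\ln(1+1/\gamma)$ whenever $S\subseteq\{i:s_i>0\}$. The loss is
$$\Phi=Q+\mathbb E_S\Big[\Phi_S+\frac{4B}a\sum_{i\in S}\Big(\frac a2-y_i\Big)\Big].$$
It is $C^2$, because $\ln(1+s_i)$ appears only multiplied by $\sigma(s_i)$. We claim that for every admissible list,
$$\mathbb E_y\langle\nabla\Phi,s-u\rangle\ge\psi(a)-\mathbb E_y\mathrm{AP}. \tag{8}$$

**Terms that differentiate $\sigma$.** For anchor $i$, their expected contribution is
$$\sigma'(s_i)(s_i-u_i)\Big[d_i+\frac{4B}a\Big(\frac a2-p_i\Big)\Big].$$
Here $d_i$ is the expected change in $\Phi_S$ when $i$ is added to $S$. We may assume $0<s_i<\frac12$, since otherwise $\sigma'(s_i)=0$. Then $|d_i|\le2B$.

For a foreground anchor, both $s_i-u_i$ and the bracket are nonpositive. For a background anchor, both are nonnegative. All these terms are therefore nonnegative.

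**Remaining terms.** Fix a set $S$ of positive probability, so that
$$\{i:s_i\ge\tfrac12\}\subseteq S\subseteq\{i:s_i>0\}.$$
The function $Q$ is convex and vanishes at $u$, so $\langle\nabla Q,s-u\rangle\ge Q$. Also, $Q\ge1$ whenever some positive scores below $\frac12$.

If $S$ is empty, all scores are below $\frac12$. Then $\mathbb E_yQ\ge\Pr(\mathcal P\ne\emptyset)\ge a\ge\psi(a)$, as required.

If $S$ is not empty, let $q_S$ be the fraction of positives in $S$. By (4) and the convexity of $\psi$,
$$\mathbb E_y\langle\nabla\Phi_S,s-u\rangle\ge\psi'(a)(a-\mathbb E_yq_S)\ge\psi(a)-\mathbb E_y\psi(q_S).$$
It now suffices to show that $\mathrm{AP}\ge\psi(q_S)-Q$. This is clear if $Q\ge1$ or if $\mathcal P$ is empty. Otherwise every positive scores at least $\frac12$ and lies among the top $|S|$ anchors, so $\mathrm{AP}\ge\psi(q_S)$ by (6). Averaging over $S$ proves (8).

The right side of (8) equals $\mathbb E_y\mathcal L_{AP}-\Gamma(\eta)$. On the ball, the gradient is bounded in terms of $\eta$, $\gamma$ and $N$, and projection does not increase the distance to $\bar\theta$. The telescoping argument of A1 with $\alpha=1/\sqrt T$ completes the proof. ∎

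## A4. Balanced Updates

*Proof of Proposition 1.* Each list has two groups of $n$ identical anchors, followed by one single anchor. We write vectors by their values on these three blocks. The first feature is always $x=(1,-1,0)$. Put $v^0=(-2,0,1)$ and fix $M\ge1$. The distribution consists of three lists.

| Second feature $v$ | Labels | Weight |
|---|---|---|
| $v^0$ | $(0,0,1)$ | $1$ |
| $M(2\cdot\mathbf 1-v^0)$ | $(0,0,1)$ with probability $\eta$, otherwise $(1,1,1)$ | $1/(M\eta)$ |
| $M(3\cdot\mathbf 1+v^0)$ | $(1,1,1)$ | $a/(M\eta)$ |

The weights $(1,1)$ give the scores $(-1,-1,1)$ on the first list, and scores of at least $1$ on the other two. After normalization, the distribution is admissible with a positive margin.

The weighted sum of $v$ is $2\cdot\mathbf 1$ for the label vector $(0,0,1)$, and $(5a/\eta)\mathbf 1$ for the label vector $(1,1,1)$. On the axis $\theta_2=0$, all three lists have the same scores. A balanced signal is orthogonal to $\mathbf 1$, so the second coordinate of the exact update is zero and the iterates stay on the axis.

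At every point of the axis, one whole group precedes the single anchor. The first list then has AP at most $1/(n+1)$, and the other two have total probability at most $2/(M\eta)$. Taking $n$ and $M$ large completes the proof. ∎
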